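# The Sum Capacity of Multiple Private Key Generation for an Open Set of Vector Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station wishes to share a separate key with each of several terminals by unlimited public discussion, with each key hidden from all other terminals. For two keys and an untrusted helper, the sum rate in Zhou's inner bound falls short of the cut-set bound unless the two terminals are conditionally independent given the helper. We study jointly Gaussian memoryless sources with nonsingular covariance. When the base station observes a scalar and at least one of the two terminals observes a vector, we prove that the cut-set bound is the exact sum capacity on an explicit nonempty open set of covariance matrices. For suitable terminal dimensions, such an open set exists for any number of keys. The main tool is the concavity of the capacity region in the covariance of a terminal's observation.

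For two keys and a scalar base station, we also give explicit conditions under which the cut-set bound is unachievable, and under which the sum capacity is determined up to a term that vanishes with the base station's noise. Finally, for arbitrary dimensions and any number of keys, we determine the whole region to within one bit per key and per base-station dimension.

## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that two parties with correlated observations can distill a secret key by public discussion. Csiszár and Narayan [3] found the capacity for one key among many terminals, including a *private* key, which must be hidden from terminals that help to produce it. Nitinawarat and Narayan [4] obtained the multiterminal secret key capacity for Gaussian sources.

Less is known about several simultaneous keys. Ye and Narayan [5] considered one party who shares a key with each of two others, each key being hidden from the remaining party. Their bounds meet when a common function of the two outer observations makes them conditionally independent. Zhang, Liang, Lai and Shamai [6] added a helper and solved four models in which at most one key must be hidden from the other key holder.

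Zhou [7] imposed mutual secrecy for continuous sources. In his model Bob observes $A_0$, Alice $A_1$, Charlie $A_2$, and an untrusted helper, Helen, observes $A_3$. He proved [7, Theorem 2] that a rate pair is achievable if
$$
\begin{gathered}
R_1\le I(A_0;A_1|A_2,A_3),\qquad R_2\le I(A_0;A_2|A_1,A_3),\\
R_1+R_2\le I(A_0;A_1,A_2|A_3)-I(A_1;A_2|A_3).
\end{gathered}\tag{1}
$$
His outer bound, the cut-set bound, is (1) without the subtracted term. Hence (1) is the capacity region under the Markov chain $A_1-A_3-A_2$.

For nonsingular Gaussian sources, these hypotheses hold only on a null set of covariance matrices. To our knowledge, even the sum capacity has not been found on any set of positive measure. The difficulty is that a discussion which removes the dependence between Alice and Charlie usually also reveals something about Bob's observation, and this costs key rate.

We show that the cost can be avoided on an open set. Alice announces a rotation of the block of samples which splits the source into finitely many other Gaussian sources. Each has the same cut-set sum rate as the original. In each, Alice and Charlie can become independent through announcements that are independent of Bob's observation.

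### A. Main Contributions

All results concern nonsingular Gaussian sources under strong secrecy.

First, for two keys and scalar $A_0$, we remove the subtracted term in (1) from the maximum sum rate whenever two explicit parameters satisfy $0<\gamma<\beta$ (Theorem 4). This condition is open, and it can be met as soon as Alice or Charlie has two coordinates. On this set the inner bounds of [5] and [7] are strictly suboptimal, even with time sharing. Theorem 7 gives an open set for any number of keys, in suitable dimensions.

Second, in the same two-key setting, we show that the cut-set sum rate is unachievable if $\gamma<-\sigma^2/4$, where $\sigma^2$ is the variance of $A_0$ given the other observations. If Bob is silent, the threshold moves to $\gamma<0$. When $\gamma\le0$ or $\gamma<\beta$, we find the sum capacity up to $O(\sigma^2)$ (Theorem 5).

Third, for all dimensions and any number of keys, we approximate the whole region by that of a Gaussian multiple-access channel, with a gap independent of the covariance values (Theorem 8).

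Our exact results concern the sum capacity, not the whole boundary. The open set of Theorem 4 is empty when all observations are scalar, although Theorems 5 and 8 still apply in that case.

### B. Organization of the Paper

Section II gives the model and the coding tools. Section III states the main results. Sections IV and V contain the achievability and converse proofs for the exact results, and Section VI proves the approximations. Section VII concludes. Supporting lemmas are proved in the Appendix.

### Notation

Logarithms are natural, $x^+=\max\{x,0\}$, and $\prec$, $\preceq$ denote the semidefinite orders. We write $[m]=\{1,\dots,m\}$, $\mathcal T=[T]$ and $A_{\mathcal U}=(A_t)_{t\in\mathcal U}$. The symbol $A_{-t}$ means $A_{\mathcal T\setminus\{t\}}$, so it never includes $A_0$.

## II. Covariance Splitting

### A. Preliminary

Party $0$ is the base station and $\mathcal T$ is the set of terminals. The vectors $A_t\in\mathbb R^{d_t}$, $0\le t\le T$, are zero-mean and jointly Gaussian with nonsingular covariance. Party $t$ holds $V_t=(A_t^n,\Omega_t)$, where the $n$ source samples are i.i.d. and $\Omega_t$ is independent private randomness. The terminals in $\mathcal S\subseteq\mathcal T$ want keys, and those in $\mathcal H=\mathcal T\setminus\mathcal S$ are helpers.

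A protocol consists of any finite number of public messages. Each is a Borel function of its sender's $V_t$ and the earlier messages. Given the transcript $\mathbf F$, terminal $t\in\mathcal S$ computes a key $K_t$ in a finite set $\mathcal K_t$, and the base station computes an estimate $\hat K_t$.

**Definition 1.** A tuple $R\in\mathbb R_+^{\mathcal S}$ is achievable if some sequence of protocols satisfies, for every $t\in\mathcal S$,
$$
\Pr\{K_t\ne\hat K_t\}\to0,\qquad \log|\mathcal K_t|-H(K_t|V_{-t},\mathbf F)\to0,\qquad \liminf_n\tfrac1nH(K_t)\ge R_t .
$$
The capacity region $\mathcal C$ is the closure of the set of achievable tuples. The sum capacity is $C_{\rm sum}=\max_{R\in\mathcal C}\sum_tR_t$. We write $C_{\rm sil}$ for the sum capacity when the base station sends no messages.

The second expression is the divergence used as the secrecy measure in [7]. Private randomness and real-valued messages are only conveniences.

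**Lemma 1.** Neither $\mathcal C$ nor $C_{\rm sil}$ changes if protocols must be deterministic and all messages finite-valued.

The next lemma is the binning scheme of [3], [5], [7], applied after a preliminary discussion.

**Lemma 2.** Let $U$ be the transcript of a protocol on $m$ samples. For $t\in\mathcal S$, let $B_t$ be a finite-valued function of $(V_t,U)$. Suppose that $R\in\mathbb R_+^{\mathcal S}$ satisfies
$$
m\sum_{t\in\mathcal U}R_t\le\sum_{t\in\mathcal U}H(B_t|V_{-t},U)-H(B_{\mathcal U}|B_{\mathcal S\setminus\mathcal U},V_0,U)\tag{2}
$$
for every nonempty $\mathcal U\subseteq\{t:R_t>0\}$. Then $R\in\mathcal C$, and the base station need send nothing beyond its messages in $U$.

The same holds with differential entropies if $m=1$, all variables are jointly Gaussian vectors, and the conditional covariances of each $B_t$ given $(V_{-t},U)$ and of $B_{\mathcal S}$ given $(V_0,U)$ are nonsingular. Some $B_t$ may be empty.

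Lemmas 1 and 2 are proved in Appendices A and B.

### B. Concavity of the Capacity Region

For $Q\succ0$, consider the source in which $A_1\sim\mathcal N(0,Q)$ and the conditional law of all other observations given $A_1$ is unchanged. Let $\mathcal C(Q)$ be its capacity region.

**Lemma 3.** If $\operatorname{Cov}(A_1)=\sum_ip_iQ_i$ is a finite convex combination of matrices $Q_i\succ0$, then
$$
\sum_ip_i\,\mathcal C(Q_i)\subseteq\mathcal C .
$$
The same inclusion holds for the regions with a silent base station.

The proof is in Appendix C. Terminal 1 privately draws the samples it would like to have, and announces a random rotation that carries its true samples onto them. Leverrier *et al.* [8] used such rotations for reconciliation in quantum key distribution. Here they serve to change the covariance matrix.

## III. Private Key Capacity for Gaussian Sources

Except in Theorem 8, we now assume $d_0=1$. Put $X=A_0-\mathbb E[A_0|A_{\mathcal H}]$. For $t\in\mathcal S$, let $Y_t$ be $A_t-\mathbb E[A_t|A_{\mathcal H}]$, multiplied by an invertible matrix so that $\operatorname{Cov}(Y_t)=I$. These residuals are independent of $A_{\mathcal H}$, which the helpers can announce. Thus every tuple achievable for $(X,Y_{\mathcal S})$ without helpers belongs to $\mathcal C$.

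Stack the $Y_t$ into a vector $Y$, and define
$$
\Sigma_{st}=\mathbb E[Y_sY_t^\top],\qquad\Lambda=\operatorname{Cov}(Y)^{-1},\qquad a=\mathbb E[YX],\qquad b=\Lambda a,\qquad P=a^\top b .
$$
Subscripts on $\Lambda$, $a$ and $b$ denote blocks. We have $X=b^\top Y+Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of $Y$. The cut-set bound on the sum rate is
$$
C_{\rm cut}=I(A_0;A_{\mathcal S}|A_{\mathcal H})=\tfrac12\log(1+P/\sigma^2).
$$
Define the scalars $\xi_t=a_t^\top(\Lambda Y)_t$. Since $\mathbb E[Y(\Lambda Y)^\top]=I$,
$$
\sum_t\xi_t=b^\top Y,\qquad \mathbb E[Y_s\xi_t]=a_t\,1\{s=t\},\qquad\mathbb E[\xi_s\xi_t]=a_s^\top\Lambda_{st}a_t .\tag{3}
$$
So the $\xi_t$ decompose $\mathbb E[X|Y]$ into components, each independent of all terminals but one. They are unchanged by invertible linear maps of the individual $Y_t$.

### A. Multiple Private Key Generation with a Helper

Let $\mathcal T=\{1,2,3\}$ and $\mathcal S=\{1,2\}$, as in (1). Block inversion gives
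$$
\Lambda_{11}=(I-\Sigma_{12}\Sigma_{21})^{-1},\qquad \Lambda_{12}=-\Lambda_{11}\Sigma_{12}=-\Sigma_{12}\Lambda_{22}.\tag{4}
$$
Put $M_t=\Lambda_{tt}-I\succeq0$, and define
$$
\gamma=\mathbb E[\xi_1\xi_2],\qquad\beta_t=\|a_t\|^2\operatorname{tr}M_t-a_t^\top M_ta_t,\qquad\beta=\max\{\beta_1,\beta_2\}.
$$

**Theorem 4.** For a nonsingular Gaussian source with two keys and $d_0=1$, the following hold.

1. If $\gamma=0$ or $0<\gamma<\beta$, then
$$
C_{\rm sum}=C_{\rm sil}=I(A_0;A_1,A_2|A_3).
$$
2. In all cases $C_{\rm sil}\ge C_{\rm cut}-I(\xi_1;\xi_2)$, and $I(\xi_1;\xi_2)\le I(A_1;A_2|A_3)$.
3. If $\gamma<-\sigma^2/4$, then $C_{\rm sum}<C_{\rm cut}$. If $\gamma<0$, then $C_{\rm sil}<C_{\rm cut}$.

The proof is in Sections IV and V. In Claim 1, when $P>0$, it gives the explicit boundary point $R_t=a_t^\top b_t\,C_{\rm cut}/P$.

Both $\gamma$ and $\beta$ are continuous in the covariance matrix, so the set $\{0<\gamma<\beta\}$ is open. It is nonempty whenever $\max\{d_1,d_2\}\ge2$. Indeed, for $d_1\ge2$, let the only nonzero entry of $\Sigma_{12}$ be $1/2$ in position $(1,1)$. Take $a_1=(-\frac12,1,0,\dots)^\top$ and $a_2=(\frac14,0,\dots)^\top$. Then $\gamma=1/12$ and $\beta_1=1/3$ for every $\sigma^2>0$.

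On this open set, $\gamma\ne0$ and (4) force $\Sigma_{21}a_1\ne0$ and $\Sigma_{12}a_2\ne0$. Hence (1) loses $I(Y_1;Y_2)>0$. The scheme of [5, Theorem 2] publishes a minimal sufficient statistic of one terminal for the other, and loses $I(X;\Sigma_{21}Y_1)>0$ or $I(X;\Sigma_{12}Y_2)>0$. Generating only one key loses at least as much. No time sharing among these schemes reaches $C_{\rm sum}$.

For a numerical example, let $(A_{1,i},A_{2,i})$, $i\in[3]$, be independent unit-variance pairs with correlation $-0.6$. Let $A_0$ be the sum of all six coordinates plus unit-variance noise, and let $A_3$ be independent. Then $\gamma=0.45$ and $\beta=0.54$, so $C_{\rm sum}=\frac12\log_23.4\approx0.883$ bit. The scheme of [5] gives $\frac12\log_22.92\approx0.773$ bit, and the sum bound in (1) is negative.

For $\gamma<0$ we can determine the sum capacity at low noise. For $l=(l_1,l_2)\in\mathbb R^{d_1+d_2}$, let
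$$
v(l)=b^\top(\Lambda+ll^\top)^{-1}b,\qquad\Phi(l)=v(l)\prod_{t=1}^2\big(1+l_t^\top\Lambda_{tt}^{-1}l_t\big).
$$

**Theorem 5.** In the setting of Theorem 4, suppose $b_1,b_2\neq0$. Then $\Phi$ has a minimizer $l^*$. If $\gamma\le0$ or $\gamma<\beta$, then
$$
0\le C_{\rm sum}-\frac12\log\frac{\Phi(l^*)}{\sigma^2}\le\frac12\log\Big(1+\frac{\sigma^2}{v(l^*)}\Big).\tag{5}
$$

For fixed $\Lambda$ and $b$, none of $\gamma,\beta,v,\Phi$ depends on $\sigma^2$, so the gap is $O(\sigma^2)$. If some $b_t=0$, the cut-set bound forces $R_t=0$ and only one key remains.

The restriction involving $\beta$ disappears when Alice and Charlie are correlated in enough directions. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\Sigma_{12}$.

**Corollary 6.** In the setting of Theorem 4, suppose that
$$
\sum_{i\ge2}\frac{\rho_i^2}{1-\rho_i^2}>\frac{\rho_1}{1-\rho_1^2}.
$$
Then $C_{\rm sum}=C_{\rm cut}$ whenever $\gamma\ge0$, and $C_{\rm sil}=C_{\rm cut}$ if and only if $\gamma\ge0$. Moreover, (5) holds for all nonzero $b_1,b_2$.

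*Proof.* By (4), $|\gamma|\le\|a_1\|\|a_2\|\rho_1/(1-\rho_1^2)$ and $\beta_t\ge\|a_t\|^2\sum_{i\ge2}\rho_i^2/(1-\rho_i^2)$. Thus $\gamma>0$ implies $\gamma<\beta$, and Theorems 4 and 5 apply. ∎

For $d$ independent pairs with common correlation $\rho$, the hypothesis is $(d-1)|\rho|>1$.

### B. Generalization to a Cellular Model

For general $\mathcal S$, the inner bound of [7, Theorem 4] reaches $C_{\rm cut}$ only if the key terminals are mutually independent given the helpers. Covariance splitting again gives an open set.

**Theorem 7.** Let $\mathcal S=[S]$ with $S\ge2$, and allow any number of helpers. Let $d_0=1$, $d_1=1+\binom S2$ and $d_2=\dots=d_S=S$. Then
$$
C_{\rm sum}=I(A_0;A_{\mathcal S}|A_{\mathcal H})
$$
on a nonempty open set of covariance matrices.

Our last result has no restriction on dimensions. After an invertible linear map of $A_0$, write $A_0=\sum_{t\in\mathcal T}G_tA_t+Z_0$, with $Z_0\sim\mathcal N(0,I)$ independent of $A_{\mathcal T}$. Put
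$$
f(\mathcal U)=\frac12\log\det\Big(I+\sum_{t\in\mathcal U}G_t\operatorname{Cov}(A_t|A_{-t})G_t^\top\Big),\qquad\delta_t=\frac{\operatorname{rank}G_t}{2}\log2 .
$$
Let $\mathcal M$ be the multiple-access region of all $R\in\mathbb R_+^{\mathcal S}$ with $\sum_{t\in\mathcal U}R_t\le f(\mathcal U)$ for every $\mathcal U\subseteq\mathcal S$.

**Theorem 8.** For every nonsingular Gaussian source,
$$
R\in\mathcal C\ \Longrightarrow\ (R-\delta)^+\in\mathcal M,\qquad\qquad R\in\mathcal M\ \Longrightarrow\ (R-\delta)^+\in\mathcal C .
$$

The two bounds differ by at most $\min\{d_0,d_t\}$ bits for key $t$. Neither bound of [7] has a bounded gap. To see this, let $A_0=g(A_1+A_2)+Z_0$, where the scalars $A_1,A_2$ have inverse covariance $\left(\begin{smallmatrix}1&-r\\-r&1\end{smallmatrix}\right)$. Then $f(\{1,2\})=\frac12\log(1+2g^2)$ for every $r$. The region (1) is empty for $r$ near $-1$, while the cut-set region allows sum rate $\log(1+g^2)$ for $r$ near $1$.

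## IV. Achievability Proofs for Theorems 4 and 7

We work with $(X,Y)$, and the base station is silent throughout. We assume $P>0$, since otherwise $C_{\rm cut}=0$. The matching upper bound $C_{\rm sum}\le C_{\rm cut}$ follows from Lemma 11 below.

### A. Coding Strategy

We first treat sources with uncorrelated components $\xi_t$. This step does not use the normalization $\operatorname{Cov}(Y_t)=I$.

**Lemma 9.** If $\mathbb E[\xi_s\xi_t]=0$ for all $s\ne t$, then the tuple $R_t=a_t^\top b_t\,C_{\rm cut}/P$ belongs to $\mathcal C$.

*Proof.* Terminal $t$ announces the orthogonal projection $U_t$ of $Y_t$ onto $a_t^\perp$. Let $U=(U_t)_{t\in\mathcal S}$. By (3), $U$ is independent of $(\xi_{\mathcal S},Z)$.

The variable $\xi_t$ is nonzero exactly when $a_t\ne0$. Counting dimensions, the nonzero $\xi_t$ and the coordinates of $U$ span all linear functions of $Y$. By (3), $a_t^\top Y_t$ is uncorrelated with $\xi_s$ for $s\ne t$, and its covariance with $\xi_t$ is $\|a_t\|^2$. If $a_t\ne0$, it is therefore a nonzero multiple of $\xi_t$ plus a linear function of $U$. Thus terminal $t$ can compute $\xi_t$.

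Apply Lemma 2 with $B_t=\xi_t$, leaving $B_t$ empty if $a_t=0$. Put $P_t=\operatorname{Var}(\xi_t)=\mathbb E[\xi_tX]=a_t^\top b_t$. Since $\xi_t$ is independent of $(Y_{\mathcal S\setminus\{t\}},U)$ and $X=\sum_t\xi_t+Z$, condition (2) becomes
$$
\sum_{t\in\mathcal U}R_t\le\frac12\log\Big(1+\sigma^{-2}\sum_{t\in\mathcal U}P_t\Big).
$$
The stated tuple satisfies this because $\sum_tP_t=P$ and $x\mapsto\log(1+x)$ is concave and vanishes at $0$. ∎

### B. Choice of the Split

For $w\in\mathbb R^{d_1}$ and $s\ne t$, define
$$
\gamma_{st}(w)=(a_s+\Sigma_{s1}w)^\top\Lambda_{st}(a_t+\Sigma_{t1}w).
$$

**Lemma 10.** Suppose $a_1\ne0$. Let $w$ be a random vector with finitely many values, all in $a_1^\perp$, such that
$$
\mathbb Ew=0,\qquad\mathbb E[ww^\top]\prec\|a_1\|^2I,\qquad\gamma_{st}(w)=0\ \text{ for all }s\ne t .\tag{6}
$$
Then the conclusion of Lemma 9 holds. In particular, $C_{\rm sil}\ge C_{\rm cut}$.

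*Proof.* Define
$$
Q(w)=\Big(I-\frac{a_1a_1^\top+\mathbb E[ww^\top]}{\|a_1\|^2}\Big)+\frac{(a_1+w)(a_1+w)^\top}{\|a_1\|^2}.
$$
The first matrix is positive semidefinite, with kernel spanned by $a_1$. Since $(a_1+w)^\top a_1=\|a_1\|^2$, we get $Q(w)\succ0$. Direct calculation gives
$$
\mathbb E\,Q(w)=I,\qquad Q(w)a_1=a_1+w,\qquad a_1^\top Q(w)a_1=\|a_1\|^2.\tag{7}
$$

Fix a value of $w$. Change the covariance of $Y_1$ to $Q(w)$, keeping the conditional law of the rest. This multiplies the joint density by a function of $Y_1$ alone. Hence $b$, $\sigma^2$ and the off-diagonal blocks $\Lambda_{st}$ do not change.

We have $\mathbb E[X|Y_1]=a_1^\top Y_1$ and $\mathbb E[Y_t|Y_1]=\Sigma_{t1}Y_1$. By (7), $\operatorname{Var}(X)$ is unchanged, and so are $P$ and $C_{\rm cut}$. The vector $a_t$ becomes $a_t+\Sigma_{t1}w$. By (3) and (6), the new source satisfies the hypothesis of Lemma 9. Its region therefore contains the tuple
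$$
R_t(w)=(a_t+\Sigma_{t1}w)^\top b_t\,C_{\rm cut}/P .
$$
By Lemma 3, $\mathbb E\,R(w)\in\mathcal C$. This is the required tuple because $\mathbb Ew=0$. ∎

### C. Analysis for Two Keys

*Claim 1 of Theorem 4.* The case $\gamma=0$ is Lemma 9. By symmetry, assume $0<\gamma<\beta_1$. By (4), $\Lambda_{12}\Sigma_{21}=-M_1$, so for some vector $\ell$,
$$
\gamma_{12}(w)=\gamma+\ell^\top w-w^\top M_1w .
$$
Take an orthonormal basis $(u_j)$ of $a_1^\perp$, and put
$$
\mu_j=u_j^\top M_1u_j\ge0,\qquad\mu=\sum_j\mu_j=\beta_1/\|a_1\|^2 .
$$
If $\mu_j>0$, the quadratic $x\mapsto\gamma_{12}(xu_j)$ has two roots of opposite signs, with product $-\gamma/\mu_j$. Let $x_j$ be the zero-mean random variable supported on these roots. Its second moment is $\gamma/\mu_j$.

Choose $j$ with probability $\mu_j/\mu$ and set $w=x_ju_j$. Then $\mathbb Ew=0$, $\gamma_{12}(w)=0$, and
$$
\mathbb E[ww^\top]=\frac\gamma\mu\sum_{j:\mu_j>0}u_ju_j^\top\preceq\frac{\gamma}{\beta_1}\|a_1\|^2I\prec\|a_1\|^2I .
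$$
Lemma 10 proves achievability in Claim 1.

*Claim 2 of Theorem 4.* For any nonzero $e_t\in\mathbb R^{d_t}$, write $Y_t=B_te_t+U_t$ with $U_t\in e_t^\perp$. Let the terminals announce $U=(U_1,U_2)$. Given $U$, the pair $(B_1,B_2)$ has inverse covariance $(e_s^\top\Lambda_{st}e_t)_{s,t}$.

The individual bounds in (2) are $I(X;B_1|B_2,U)$ and $I(X;B_2|B_1,U)$. The sum bound equals their sum minus $I(B_1;B_2|X,U)$, so it is attained whenever it is nonnegative. Rewriting it gives, in any choice of coordinates,
$$
C_{\rm sil}\ge I(X;B_1,B_2|U)-I(B_1;B_2|U).\tag{8}
$$

If some $a_t=0$, then $\xi_t=0$ and Claim 1 applies. Otherwise take $e_t=a_t$. Then $U$ is independent of $X$, so the first term of (8) is $C_{\rm cut}$. By (3), the conditional inverse covariance of $(B_1,B_2)$ is the covariance of $(\xi_1,\xi_2)$.

The mutual information between two jointly Gaussian blocks is unchanged when their joint covariance is inverted. Hence $I(B_1;B_2|U)=I(\xi_1;\xi_2)$. The same fact and data processing give
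$$
I(\xi_1;\xi_2)\le I\big((\Lambda Y)_1;(\Lambda Y)_2\big)=I(Y_1;Y_2)=I(A_1;A_2|A_3).
$$
This proves Claim 2. ∎

### D. Analysis for the Cellular Model

To prove Theorem 7, we construct a source for which (6) survives small perturbations. The helpers are independent of everything else. The key terminals observe coordinates from the following independent blocks.

- A main block has one coordinate at each key terminal.
- For each pair $p=(1,t)$, one block has a coordinate at terminal $1$ and one at terminal $t$, with unit variances and correlation $1/2$.
- For each pair $p=(s,t)$ with $1<s<t$, one block has coordinates at terminals $1,s,t$. They form a Markov chain in this order, with unit variances and adjacent correlations $1/2$.

The dimensions are those in the theorem. Let $X$ be independent of the pair blocks, have covariance $1$ with each main coordinate, and have $\sigma^2=1$. Then $a_1^\perp$ has one coordinate $w_p$ for each of the $q=\binom S2$ pairs.

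In each pair block, the inverse covariance has entry $-2/3$ between adjacent coordinates and $0$ between nonadjacent ones. So block $p=(1,t)$ contributes $-w_p^2/3$ to $\gamma_{1t}(w)$. Block $p=(s,t)$ contributes $-w_p^2/3$ to $\gamma_{1s}(w)$ and $-w_p^2/12$ to $\gamma_{st}(w)$. Therefore
$$
\gamma_p(w)=\gamma_p(0)-\sum_{p'}L_{pp'}w_{p'}^2,
$$
where $L$ is triangular with nonzero diagonal once the pairs containing $1$ are listed first.

Give the main block the inverse covariance with unit diagonal and off-diagonal entries $\varepsilon^2\sum_{p'}L_{pp'}$. It is positive definite for small $\varepsilon>0$, and by (3) these entries equal $\gamma_p(0)$. The common zeros of the $\gamma_p$ in $a_1^\perp$ are then the $2^q$ points of $\{\pm\varepsilon\}^q$. After normalization, $\|a_1\|\to1$ as $\varepsilon\to0$. So for a small fixed $\varepsilon$, the uniform law on these points satisfies (6).

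Now perturb the full covariance matrix. The normalized residual parameters, and an orthonormal basis of $a_1^\perp$, can be chosen to vary smoothly. At each zero the Jacobian $-2L\operatorname{diag}(w)$ is invertible, so the implicit function theorem gives $2^q$ zeros $w^{(i)}$ that vary continuously.

The linear system $\sum_ip_i(w^{(i)},1)=(0,1)$ has full row rank. It therefore has a solution close to the uniform weights, and this solution is positive. The strict second-moment inequality also persists. Thus Lemma 10 applies throughout a neighborhood. ∎

## V. Converse Proof for Theorem 4

### A. Preliminaries

We use an auxiliary receiver and a potential that cannot increase during the discussion. This method is due to Gohari and Anantharam [9]; Gohari and Kramer [10] give general multiterminal bounds of this kind. Appendix D contains a direct proof of the form we need.

**Lemma 11.** Let the dimensions be arbitrary, and let $(J,A_0,A_{\mathcal T})$ be jointly Gaussian with nonsingular covariance. Let $\emptyset\ne\mathcal U\subseteq\mathcal S$ and $E=A_{\mathcal T\setminus\mathcal U}$. Every $R\in\mathcal C$ satisfies
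$$
\sum_{t\in\mathcal U}R_t\le I(A_0;A_{\mathcal U}|E)-I(J;A_0|E)+\sum_{t\in\mathcal U}I(J;A_t|A_{-t})+\kappa\,I(J;A_0|A_{\mathcal T})\tag{9}
$$
with $\kappa=|\mathcal U|$. If the base station is silent, (9) holds with $\kappa=1$.

An independent $J$ gives the cut-set bound. If $J-A_{\mathcal T}-A_0$ is a Markov chain, then (9) becomes
$$
\sum_{t\in\mathcal U}R_t\le I(A_0;A_{\mathcal U}|E,J)+\sum_{t\in\mathcal U}I(J;A_t|A_{-t}).\tag{10}
$$

### B. Converse Proof

It remains to prove Claim 3. Take $\mathcal U=\{1,2\}$ and
$$
J=\sqrt\tau\Big(\sum_{t=1}^2a_t^\top\Lambda_{tt}Y_t+\frac Z\kappa\Big)+W,
$$
where $W\sim\mathcal N(0,1)$ is independent of the source. Put $P_t=a_t^\top\Lambda_{tt}a_t$ and $c=P_1+P_2+\sigma^2/\kappa$.

We have $\mathbb E[JX]=\sqrt\tau\,c$ and $\operatorname{Cov}(Y_t|Y_{3-t})=\Lambda_{tt}^{-1}$. Up to $O(\tau^2)$, therefore,
$$
I(J;A_0|A_3)=\frac{\tau c^2}{2\operatorname{Var}X},\qquad I(J;A_t|A_{-t})=\frac{\tau P_t}2,\qquad\kappa I(J;A_0|A_{\mathcal T})=\frac{\tau\sigma^2}{2\kappa}.
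$$
The right side of (9) equals
$$
C_{\rm cut}-\frac{\tau c\,(c-\operatorname{Var}X)}{2\operatorname{Var}X}+O(\tau^2).
$$
By (3), $\operatorname{Var}X=P_1+P_2+2\gamma+\sigma^2$, so
$$
c-\operatorname{Var}X=-2\gamma-(1-1/\kappa)\sigma^2 .
$$
For $\kappa=2$ this is positive when $\gamma<-\sigma^2/4$. For $\kappa=1$ it is positive when $\gamma<0$. A small $\tau>0$ completes the proof of Theorem 4. ∎

## VI. Proofs of Theorems 5 and 8

### A. Proof of Theorem 5

Invertible linear maps of the individual $Y_t$ only reparametrize $v$ and $\Phi$. In this proof we use coordinates in which $\Lambda_{11}=I$ and $\Lambda_{22}=I$.

*Existence of $l^*$.* By Cauchy–Schwarz, $v(l)\ge(b^\top x)^2/\big(x^\top(\Lambda+ll^\top)x\big)$ for every $x\neq0$. Taking $x=(b_1,0)$ gives $\Phi(l)\ge\|b_1\|^2(1+\|l_2\|^2)$. The symmetric inequality also holds. Hence $\Phi$ is coercive and has a minimizer.

*Upper bound.* Apply (10) with $J=l^{*\top}Y+W$, where $W\sim\mathcal N(0,1)$ is independent. Since $\operatorname{Var}(b^\top Y|J)=v(l^*)$,
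$$
C_{\rm sum}\le\frac12\log\Big(1+\frac{v(l^*)}{\sigma^2}\Big)+\frac12\sum_t\log(1+\|l_t^*\|^2).
$$
This is the upper bound in (5).

*Lower bound.* If $\gamma\ge0$, Theorem 4 gives $C_{\rm sum}=\frac12\log(1+\Phi(0)/\sigma^2)$, which suffices. Suppose $\gamma<0$. In the present coordinates $\|a\|^2=P-2\gamma>P$, and
$$
\Phi(\sqrt\tau a)/\Phi(0)=1+\tau\|a\|^2\big(1-\|a\|^2/P\big)+O(\tau^2).
$$
Thus $l^*\ne0$. Write $l=l^*$, $v=v(l)$, $\lambda_t=\|l_t\|$ and $x=(\Lambda+ll^\top)^{-1}b$. Since $\nabla v=-2(x^\top l)x$, stationarity of $\log\Phi$ gives
$$
\frac{x^\top l}{v}\,x_t=\frac{l_t}{1+\lambda_t^2}.
$$
Hence $x^\top l\neq0$. With $c=v/(x^\top l)$, we obtain
$$
x_t=\frac{c\,l_t}{1+\lambda_t^2},\qquad v=c^2\sum_t\frac{\lambda_t^2}{1+\lambda_t^2},\qquad\Phi(l)=c^2\big(\lambda_1^2+\lambda_2^2+2\lambda_1^2\lambda_2^2\big).\tag{11}
$$
We also have $v=x^\top(\Lambda+ll^\top)x$. By (11), the two diagonal blocks already contribute $v$ to this quadratic form. Therefore
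$$
x_1^\top(\Lambda_{12}+l_1l_2^\top)x_2=0.\tag{12}
$$
When $\lambda_t>0$, put $e_t=l_t/\lambda_t$. From $b=(\Lambda+ll^\top)x$ and (12) we get $x_t^\top b_t=(1+\lambda_t^2)\|x_t\|^2$, that is, $e_t^\top b_t=c\lambda_t$.

If $\lambda_2=0$, then $\Phi(l)=c^2\lambda_1^2\le\|b_1\|^2$. Let Charlie announce $Y_2$, and take $B_1=Y_1$ in Lemma 2. This achieves $R_1=\frac12\log(1+\|b_1\|^2/\sigma^2)$, which suffices. The case $\lambda_1=0$ is symmetric.

Otherwise use (8) with $e_1,e_2$. By (12), the inverse covariance of $(B_1,B_2)$ given $U$ has unit diagonal and off-diagonal entry $-r$, where $r=\lambda_1\lambda_2$. It is positive definite, so $r<1$. Conditioning also on $X$ adds $gg^\top/\sigma^2$, where $g=c(\lambda_1,\lambda_2)^\top$. The right side of (8) is half the log-determinant of the resulting matrix:
$$
\frac12\log\Big(1-r^2+\frac{g_1^2+g_2^2+2rg_1g_2}{\sigma^2}\Big)=\frac12\log\Big(1-r^2+\frac{\Phi(l)}{\sigma^2}\Big).
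$$
This proves the lower bound. ∎

### B. Proof of Theorem 8

Each terminal describes its signal at the noise level to which the other terminals already know it. This choice is analogous to the one Etkin, Tse and Wang [11] made for the interference channel.

Let $k_t=\operatorname{rank}G_t$. Write $G_tA_t=D_tB_t$, where $B_t\in\mathbb R^{k_t}$ is a linear function of $A_t$ with $\operatorname{Cov}(B_t|A_{-t})=I$. Let $D_{\mathcal U}$ be the block row of the $D_t$, $t\in\mathcal U$. Then $f(\mathcal U)=\frac12\log\det(I+D_{\mathcal U}^\top D_{\mathcal U})$.

Put $J=(B_t+W_t)_{t\in\mathcal S}$, with independent $W_t\sim\mathcal N(0,I)$. Given $J$ and any further jointly Gaussian variables, the covariance of $B_{\mathcal U}$ is at most $I$.

For the outer bound, this gives $I(A_0;A_{\mathcal U}|E,J)\le f(\mathcal U)$. Also $I(J;A_t|A_{-t})=\delta_t$. By (10), every $R\in\mathcal C$ satisfies $\sum_{t\in\mathcal U}(R_t-\delta_t)\le f(\mathcal U)$. Applying this to $\{t\in\mathcal U:R_t>\delta_t\}$ and using monotonicity of $f$ gives $(R-\delta)^+\in\mathcal M$.

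For the inner bound, the terminals announce $U=(J,A_{\mathcal H})$. Then
$$
h(B_t|V_{-t},U)=\frac{k_t}2\log(2\pi e)-\delta_t .
$$
Given $(B_{\mathcal S\setminus\mathcal U},A_0,U)$, the inverse covariance of $B_{\mathcal U}$ is at least $I+D_{\mathcal U}^\top D_{\mathcal U}$. Hence the right side of (2) is at least $f(\mathcal U)-\sum_{t\in\mathcal U}\delta_t$. For $R\in\mathcal M$, the tuple $(R-\delta)^+$ thus satisfies (2) on every subset of its support. ∎

## VII. Conclusion

The private key capacity region of a Gaussian source is concave in the covariance of a terminal's observation. With a scalar base station, this allows the dependence between vector terminals to be removed at no cost in sum rate on an open set of sources. It gives the exact sum capacity there, without any Markov condition.

Several questions remain. For two keys, Theorem 4 leaves open whether the cut-set sum rate is achievable when $-\sigma^2/4\le\gamma<0$ and Bob may speak, or when $\gamma>0$ and $\gamma\ge\beta$. We have also not determined the rest of the boundary exactly, nor extended the exact result to a vector base station.

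## Appendix

### A. Proof of Lemma 1

If two laws of $(K,E)$, with $K\in\mathcal K$ finite, are at $L^1$ distance at most $\epsilon\le1/2$, their values of $H(K|E)$ differ by at most $4\epsilon\log|\mathcal K|+2h_{\rm b}(\epsilon)$, where $h_{\rm b}$ is the binary entropy [12]. The bound does not depend on the alphabet of $E$, so it extends to general $E$ by quantization. It therefore suffices to approximate each fixed protocol arbitrarily well in total variation.

*Messages.* Let the messages be $F_1,\dots,F_r$. Let $\pi_k$ be increasingly fine finite quantizers that generate the Borel sets. By martingale convergence, a finite-valued function of $(V_t,F_1,\dots,F_j)$ agrees, with probability arbitrarily close to one, with a function of $(V_t,\pi_k(F_1),\dots,\pi_k(F_j))$ for large $k$.

Apply this first to the keys and estimates, obtaining a level $k_r$. Apply it next to $\pi_{k_r}(F_r)$, obtaining $k_{r-1}\ge k_r$, and continue backwards. The approximating functions form a protocol with finite messages. With probability arbitrarily close to one, its keys and estimates are the original ones and its transcript is $(\pi_{k_j}(F_j))_j$. The latter is a function of $\mathbf F$, so it reveals no more than $\mathbf F$.

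*Randomness.* We may take each $\Omega_j$ uniform on $[0,1)$. Assign one additional source sample to each party $j$. That party replaces $\Omega_j$ by the fractional part $\tilde\Omega_j$ of $\lambda$ times its first coordinate in this sample.

Given the other parties' components, this coordinate is Gaussian with positive variance. As $\lambda\to\infty$, $\tilde\Omega_j$ therefore becomes uniform and independent of those components in total variation. This covers the samples assigned to $0$ and $t$ in the secrecy condition for $K_t$. For any other $j$, that condition already conditions on $\tilde\Omega_j$, and given $\tilde\Omega_j$ the whole sample assigned to $j$ is independent of the protocol.

Neither step changes the key alphabets or makes a silent party speak. ∎

### B. Proof of Lemma 2

Run $k$ independent copies of the preliminary protocol in parallel. Terminals with $R_t=0$ announce $B_t^k$. Fix a small $\epsilon>0$. Each remaining terminal applies two independent uniformly random maps to $B_t^k$. It announces the first value, of rate
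$$
r_t=H(B_t|V_{-t},U)-mR_t+\epsilon,
$$
and keeps the second, of rate $mR_t-2\epsilon$, as its key.

By (2), $\sum_{t\in\mathcal U}r_t\ge H(B_{\mathcal U}|B_{\mathcal S\setminus\mathcal U},V_0,U)+\epsilon$. These are the Slepian–Wolf conditions [13, Section 15.4], and they remain strict after a fine enough finite quantization of $(V_0,U)$. So the base station recovers all $B_t^k$ with vanishing average error.

For secrecy we use [14, Theorem 1], in the form given in [7, Lemma 1]. If $\varphi$ is a uniformly random map into $L$ values and $s\in(0,1]$, then
$$
\mathbb E_\varphi\big[\log L-H(\varphi(B^k)|E^k)\big]\le\frac{L^s}s\Big(\mathbb E\big[P_{B|E}(B|E)^s\big]\Big)^k .
$$
Here $B$ is finite-valued and $E$ is arbitrary. For small $s$, the right side decays exponentially when $k^{-1}\log L$ stays below $H(B|E)$ by a positive constant.

Apply this to the pair consisting of the announced value and the key, with $E=(V_{-t},U)$. Its rate is $H(B_t|E)-\epsilon$. All other announcements are functions of $E^k$, so the average secrecy measure of $K_t$ vanishes.

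Some fixed choice of maps makes the sum of all errors and secrecy measures vanish. Letting $\epsilon\to0$ proves the first claim.

For the Gaussian claim, quantize each coordinate with step $\Delta$ on $[-1/\Delta,1/\Delta]$, using one extra symbol outside this interval. For jointly Gaussian $(B,E)$ with $\operatorname{Cov}(B|E)$ nonsingular, the standard quantization limit [13, Section 8.3] is
$$
H([B]_\Delta|E)+\dim(B)\log\Delta\to h(B|E);
$$
the Gaussian tails make truncation negligible. Write the last entropy in (2) as $H(B_{\mathcal S}|V_0,U)-H(B_{\mathcal S\setminus\mathcal U}|V_0,U)$. The $\log\Delta$ terms cancel, so the bounds converge to their differential versions. Lower each positive $R_t$ slightly, apply the first claim, and use the closedness of $\mathcal C$. ∎

### C. Proof of Lemma 3

Take achievable tuples $R^{(i)}$ for the sources with covariances $Q_i$, and put $R=\sum_ip_iR^{(i)}$. Fix $\eta>0$. Let $d=d_1$, $n_i=\lfloor p_in\rfloor$, $n'=\sum_in_i$ and $N=\lceil(1+\eta)n\rceil$. For large $n$ we have $N\ge n'+d$.

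Arrange $N$ samples as rows. Terminal 1 observes $\mathbf A\in\mathbb R^{N\times d}$. The other parties together observe $\mathbf A\Theta+\mathbf Z$, where $\Theta$ is fixed and $\mathbf Z$ is independent of $\mathbf A$, with i.i.d. nonsingular Gaussian rows.

*The rotation.* Terminal 1 privately draws $\mathbf Y\in\mathbb R^{n'\times d}$ with independent rows, $n_i$ of which have law $\mathcal N(0,Q_i)$. Let $\mathbf G=\mathbf A^\top\mathbf A$ and $\mathcal E=\{\mathbf G\succeq\mathbf Y^\top\mathbf Y\}$. By the law of large numbers, $\Pr(\mathcal E)\to1$.

Put $\mathbf L=(\mathbf G-\mathbf Y^\top\mathbf Y)^{1/2}$ on $\mathcal E$, and $\mathbf L=0$ otherwise. Define the $N\times d$ matrix
$$
\tilde{\mathbf A}=\begin{pmatrix}\mathbf Y\\ \mathbf L\\0\end{pmatrix}\text{ on }\mathcal E,\qquad\tilde{\mathbf A}=\begin{pmatrix}\mathbf G^{1/2}\\0\end{pmatrix}\text{ otherwise}.
$$
In both cases $\tilde{\mathbf A}^\top\tilde{\mathbf A}=\mathbf G$. Terminal 1 draws $O$ uniformly among the orthogonal matrices with $O\mathbf A=\tilde{\mathbf A}$, and announces $(O,1_{\mathcal E})$.

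Given $(\mathbf G,\mathbf Y)$, the matrix $\mathbf A$ is uniform among those with Gram matrix $\mathbf G$. So $(\mathbf A,O)$ has the conditional law of $(O'^\top\tilde{\mathbf A},O')$ with $O'$ Haar distributed. In particular, $O$ is independent of $(\mathbf G,\mathbf Y)$. Also, $\tilde{\mathbf Z}=O\mathbf Z$ has the law of $\mathbf Z$ and is independent of all of terminal 1's data.

*The simulated protocols.* Consider the ideal experiment in which terminal 1 observes $\mathbf Y$ and the others observe $\mathbf Y\Theta$ plus the first $n'$ rows of $\tilde{\mathbf Z}$. These are exactly independent blocks of the desired sources. Run the given protocols on these blocks with fresh private randomness. Denote the views by $V'_t$, the transcript by $\mathbf F$, and the concatenated keys by $K_t$. Then
$$
H(K_t|V'_{-t},\mathbf F)\ge nR_t-o(n).
$$
Moreover $\log|\mathcal K_t|=O(n)$, by (14) in Appendix D.

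On $\mathcal E$, the parties obtain the ideal observations by applying $O$, and they run these protocols. Otherwise they stop and output constants. Let $B_t$ be the actual outputs and $U$ the actual transcript. Fano's inequality gives $H(B_t|V_0,U)=o(n)$.

*Leakage.* On $\mathcal E$, the actual view $(V_{-t},U)$ is a function of $(V'_{-t},\mathbf F,\Xi_t)$, with $\Xi_t$ defined as follows.

For $t\ne1$, let $\Xi_t$ consist of all data used by terminal 1 in the rotation step, together with the rows of $\tilde{\mathbf Z}$ after the first $n'$. Given $\mathbf Y$, which belongs to $V'_{-t}$, this is independent of the ideal experiment. It causes no additional leakage.

For $t=1$, let $\mathbf D$ be $\mathbf L\Theta$ plus rows $n'+1,\dots,n'+d$ of $\tilde{\mathbf Z}$. Let $\Xi_1$ consist of $O$, $1_{\mathcal E}$, $\mathbf D$ and the later rows of $\tilde{\mathbf Z}$. The matrix $O$ and the later rows are jointly independent of the ideal experiment, $1_{\mathcal E}$ and $\mathbf D$. Hence the mutual information between $\Xi_1$ and the ideal experiment is at most
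$$
\log2+I(\mathbf L;\mathbf D)=O(\log n).
$$
The last estimate holds because $\mathbf L\to\mathbf D$ is a Gaussian channel of fixed dimension, with input power at most $\mathbb E\operatorname{tr}\mathbf G=O(n)$.

In both cases,
$$
H(B_t|V_{-t},U)\ge H(K_t|V'_{-t},\mathbf F,\Xi_t)-\Pr(\mathcal E^{\rm c})\log|\mathcal K_t|\ge nR_t-o(n).
$$

*Strong secrecy.* We remove the remaining leakage by repetition and hashing, following the idea of Maurer and Wolf [15]. The rates
$$
\frac1N\big(H(B_t|V_{-t},U)-H(B_t|V_0,U)\big)^+
$$
satisfy (2) with $m=N$, by subadditivity of entropy. They therefore lie in $\mathcal C$. Letting $n\to\infty$ and then $\eta\to0$ gives $R\in\mathcal C$. No message from the base station has been added. ∎

### D. Proof of Lemma 11

By Lemma 1, assume that the protocol is deterministic and has finite messages. Extend the source by $J$ in an i.i.d. manner, and omit the superscript $n$. Let $G$ consist of $E$ and the messages sent so far. Define
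$$
\Psi(G)=I(A_0;A_{\mathcal T}|G)-I(J;A_0|G)+\sum_{t\in\mathcal U}I(J;A_t|A_{-t},G)+\kappa I(J;A_0|A_{\mathcal T},G).
$$
All terms are finite, and initially $\Psi$ is $n$ times the right side of (9). Also $\Psi\ge0$, because $\kappa\ge1$ and
$$
I(A_0;A_{\mathcal T}|G)-I(J;A_0|G)+I(J;A_0|A_{\mathcal T},G)=I(A_0;A_{\mathcal T}|J,G).
$$

A message from a terminal outside $\mathcal U$ is a function of $G$ and changes nothing.

Suppose terminal $t\in\mathcal U$ sends $F$. The first term decreases by $I(F;A_0|G)$. The quantity $I(J;A_0|G)$ decreases by $I(F;A_0|G)-I(F;A_0|J,G)$. The $t$-th summand decreases by $I(F;J|A_{-t},G)$, and the remaining terms are unchanged. Thus
$$
\Psi(G)-\Psi(G,F)=I(F;A_0|J,G)+I(F;J|A_{-t},G)\ge0.\tag{13}
$$

Suppose the base station sends $F$, in which case $\kappa=|\mathcal U|$. The last two terms of $\Psi$ combine into $\sum_{t\in\mathcal U}I(J;A_0,A_t|A_{-t},G)$. Hence
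$$
\Psi(G)-\Psi(G,F)=I(F;A_{\mathcal T}|G)-I(F;J|G)+\sum_{t\in\mathcal U}I(F;J|A_{-t},G).
$$
This is nonnegative, since $I(F;J|G)\le I(F;A_{-t}|G)+I(F;J|A_{-t},G)$ for any $t\in\mathcal U$.

After the protocol, append the keys $K_t$, $t\in\mathcal U$, to $G$ one at a time. Just before $K_t$ is appended, $G$ contains $\mathbf F$ and is a function of $(A_{-t},\mathbf F)$. By (13), the decrease is
$$
\begin{aligned}
&H(K_t|J,G)-H(K_t|A_0,J,G)+H(K_t|A_{-t},G)-H(K_t|A_{-t},J,G)\\
&\qquad\ge H(K_t|A_{-t},\mathbf F)-H(K_t|A_0,\mathbf F).
\end{aligned}
$$
Sum over $t\in\mathcal U$. Since $\Psi$ stays nonnegative, the secrecy condition and Fano's inequality give
$$
(1-o(1))\sum_{t\in\mathcal U}\log|\mathcal K_t|\le\Psi(E)+O(1).\tag{14}
$$
Dividing by $n$ proves (9). ∎
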